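# Price Coordination in K-User Multiple-Input Single-Output Interference Channels with a Nearly Linear Number of Broadcast Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits $K$ links in a multiple-input single-output interference channel must exchange to operate efficiently. Each transmitter has $N$ antennas, its own power constraint, and local channel knowledge. Control messages are broadcast, and $R$ bounds the dynamic range of the gains and link weights. We give a randomized price mechanism that, with probability at least $0.99$, attains a fraction $1-\varepsilon$ of the optimal weighted max-min signal to interference plus noise ratio. It uses $O(K\varepsilon^{-2}\log^4(KR/\varepsilon))$ bits in total, for every $N$ and every channel realization in this range. At fixed accuracy, polylogarithmically many bits per link on average thus suffice to approach the weak Pareto boundary while leaving no link worse off than without cooperation. For large $K$, small $\varepsilon$ and $R\ge3$, every mechanism needs $\Omega(K\min\{K,\varepsilon^{-2}\})$ bits in the worst case, and deterministic mechanisms need $\Omega(K^2)$. If also $N\ge2$ and $R\ge K^3$, one-shot mechanisms need $\Omega(K^2\min\{N,K\})$ bits. At fixed accuracy, all three bounds are tight up to factors polylogarithmic in $KR$.

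## I. Introduction

Consider $K$ links that share one frequency band, with $N$ antennas at every transmitter and one at every receiver. In this multiple-input single-output (MISO) interference channel (IFC), selfish beamforming can be very inefficient [2]. A better choice depends on all $K^2$ channel vectors, of which each transmitter knows only $K$. The links must therefore signal to one another, and the amount of signaling decides whether coordination is possible in a large network.

### A. Coordination with Local Channel Knowledge

Mochaourab and Jorswieck [1] treat two links as consumers in an exchange economy. They obtain a Pareto optimal point that dominates the Nash equilibrium in two ways. In their one-shot mechanism, an arbitrator collects all channels. In their price adjustment process, it learns a few scalars and then repeatedly asks for demands. They tabulate the information that each mechanism requires, and they explain why their model does not extend beyond two links. For two links, the virtual signal to interference plus noise ratio (SINR) rule [3] is Pareto optimal without any exchange, but it need not dominate the Nash equilibrium.

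Several distributed methods are known for $K$ links. In [4], the links negotiate $K(K-1)$ interference limits in pairs. In [5], Pareto boundary points are found by bisection and distributed projections. Dual decomposition over the interference terms is used in [6]. Other methods [7], [8] build on uplink-downlink duality [9], [10]. These works reduce the exchange in each iteration. We know of no earlier worst-case guarantee for the weighted max-min problem with individual power constraints that uses $o(K^2)$ bits in total.

Here we give a price adjustment process whose total signaling is nearly linear in $K$ and independent of $N$. At fixed accuracy and polynomial dynamic range, the number of bits per channel vector tends to zero as the network grows.

### B. Limits on the Required Signaling

The comparison of the two mechanisms in [1] raises a further question: is the informational advantage of price adjustment inherent? For matching markets and combinatorial auctions, Dobzinski, Nisan and Oren [11] show that interaction can save exponentially in communication. We prove such a separation, per link, for beamforming. We also show that the randomization in our process is indispensable. Table I collects the results.

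**Table I.** Total broadcast bits, with $\Lambda=\log(KR/\varepsilon)$. The lower bounds assume $K\ge320$, $\varepsilon\le1/2000$ and $R\ge3$. The last one also assumes $N\ge2$ and $R\ge K^3$.

| Mechanism | Sufficient | Necessary |
|---|---|---|
| Interactive, randomized | $O(K\varepsilon^{-2}\Lambda^4)$ | $\Omega(K\min\{K,\varepsilon^{-2}\})$ |
| Interactive, deterministic | $O(K^2\varepsilon^{-2}\Lambda^4)$ | $\Omega(K^2)$ |
| One-shot, randomized or not | $O(K^2\min\{N,K\}\Lambda)$ | $\Omega(K^2\min\{N,K\})$ |

The process borrows exponential potentials from packing and covering algorithms [12], sparse random updates from [13], [14], counters with growing units from [15], and price increments from ascending auctions [16]. A packing or covering constraint has a known right-hand side. An SINR constraint instead compares two quantities whose common scale is unknown and differs between links. We handle this by attaching two prices to each receiver and letting their ratio decide which link acts next. The lower bounds combine new channel constructions with the independence and anticoncentration argument of [17] and the indexing argument for one-way communication [18].

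*Outline:* Section II defines the channel model and the cost of a mechanism. Section III describes the market, and Section IV gives the price adjustment process. Section V contains the lower bounds. Section VI discusses the scope of the results, and Section VII concludes.

*Notations:* Vectors and matrices are boldface, and $(\cdot)^H$ is the conjugate transpose. The vectors $\mathbf e_i$ are standard basis vectors, and $\mathbf I$ is the identity. We write $\mathbf A\preceq\mathbf B$ if $\mathbf B-\mathbf A$ is positive semidefinite. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Preliminaries

### A. System and Channel Model

Let $K\ge2$, and let $\mathbf h_{k\ell}\in\mathbb C^N$ be the channel from transmitter $k$ to receiver $\ell$. We normalize noise powers and power budgets to one. Transmitter $k$ chooses $\mathbf w_k$ with $\|\mathbf w_k\|\le1$, and receivers treat interference as noise. Link $k$ has the SINR

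$$
\phi_k=\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{1+I_k},\qquad I_k=\sum_{\ell\ne k}|\mathbf h_{\ell k}^H\mathbf w_\ell|^2 .
$$

Maximum ratio transmission (MRT), $\mathbf w_k=\mathbf h_{kk}/\|\mathbf h_{kk}\|$, is a dominant strategy. We write $\phi_k^{\rm NE}$ for the SINR in the resulting Nash equilibrium.

### B. SINR Region and Efficient Operating Points

A target vector $\boldsymbol\gamma$ is *achievable* if some beamforming vectors give $\phi_k\ge\gamma_k$ for all $k$. For positive weights $\alpha_k$, define

$$
t^*=\max_{\mathbf w_1,\dots,\mathbf w_K}\ \min_k\ \phi_k/\alpha_k .
$$

No achievable vector exceeds $t^*\boldsymbol\alpha$ in every component. Conversely, each Pareto optimal SINR tuple with positive components equals $t^*\boldsymbol\alpha$ when it is itself taken as the weight vector. We call beamforming vectors *$\varepsilon$-efficient* if

$$
\phi_k\ge(1-\varepsilon)\,t^*\alpha_k\quad\text{for all }k. \tag{1}
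$$

An instance has *range* $R\ge3$ if, for all $k$ and $\ell$,

$$
\|\mathbf h_{k\ell}\|^2\le R,\qquad \|\mathbf h_{kk}\|^2\ge1/R,\qquad 1/R\le\alpha_k\le R .
$$

Cross channels may vanish, and no linear independence is assumed. Since $\phi_k\le R$ always and $\phi_k^{\rm NE}\ge1/(KR^2)$,

$$
1/(KR^3)\le t^*\le R^2. \tag{2}
$$

### C. Coordination Mechanisms

The numbers $K,N,R,\varepsilon$ are public. Transmitter $k$ knows $\alpha_k$ and $\mathbf h_{k1},\dots,\mathbf h_{kK}$. As in [1], it also knows the interference power at its own receiver in Nash equilibrium. No further measurements are available.

In a *mechanism*, the transmitters send bits over a control channel heard by all. The bits sent so far, called the transcript, determine who sends next and when to stop. At the end, each transmitter computes its beamforming vector from its own information and the transcript. Local computation is exact and free, and a randomized mechanism may use private or shared randomness. This is the blackboard model of communication complexity.

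The *cost* is the largest total number of bits sent on any instance of range $R$. A mechanism is *valid* if it achieves (1) with probability at least $2/3$ on every such instance.

An arbitrator that knows only the transcript can be simulated by every transmitter, so its announcements cost nothing. A mechanism is *one-shot* if each transmitter sends one self-delimiting message that does not depend on the other messages. This covers an arbitrator that collects reports once and then returns arbitrary instructions.

## III. A Market for Interference

Throughout this section, each transmitter holds a target $\gamma_k>0$.

### A. Prices and Demand

Link $k$ must answer each unit of noise or interference with $\gamma_k$ units of signal power. We say that a vector $\mathbf v$ with $|\mathbf h_{kk}^H\mathbf v|^2=\gamma_k$ *covers* one unit. Let $p_\ell\ge0$ be the public price of interference at receiver $\ell$, and let $\mu_k>0$ be a private price for the power of transmitter $k$. The least cost of covering one unit is

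$$
c_k(\mathbf p,\mu_k)=\min_{|\mathbf h_{kk}^H\mathbf v|^2=\gamma_k}\Big(\mu_k\|\mathbf v\|^2+\sum_{\ell\ne k}p_\ell|\mathbf h_{k\ell}^H\mathbf v|^2\Big). \tag{3}
$$

The next two lemmas are the elementary part of uplink-downlink duality [9], [10].

**Lemma 1.** The function $c_k$ is nondecreasing and concave in $(\mathbf p,\mu_k)$. With $\mathbf A_k=\mu_k\mathbf I+\sum_{\ell\ne k}p_\ell\mathbf h_{k\ell}\mathbf h_{k\ell}^H$, the minimum in (3) is attained by the *demand*

$$
\mathbf v_k(\mathbf p,\mu_k)=\frac{\sqrt{\gamma_k}\,\mathbf A_k^{-1}\mathbf h_{kk}}{\mathbf h_{kk}^H\mathbf A_k^{-1}\mathbf h_{kk}} .
$$

*Proof:* The function is a minimum of linear functions with nonnegative coefficients. The demand attains equality in $|\mathbf h_{kk}^H\mathbf v|^2\le(\mathbf h_{kk}^H\mathbf A_k^{-1}\mathbf h_{kk})(\mathbf v^H\mathbf A_k\mathbf v)$. ∎

**Lemma 2.** Let $\theta>0$. If $\theta\boldsymbol\gamma$ is achievable and $p_k\le\theta c_k(\mathbf p,\mu_k)$ for all $k$, then $\sum_kp_k\le\sum_k\mu_k$.

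*Proof:* Let $\mathbf w_1,\dots,\mathbf w_K$ achieve $\theta\boldsymbol\gamma$. Rescaling $\mathbf w_k$ to be feasible in (3) gives

$$
p_k(1+I_k)\le\frac{|\mathbf h_{kk}^H\mathbf w_k|^2}{\gamma_k}\,c_k\le\mu_k+\sum_{\ell\ne k}p_\ell|\mathbf h_{k\ell}^H\mathbf w_k|^2 .
$$

Sum over $k$ and cancel $\sum_kp_kI_k$. ∎

### B. Debts and Tokens

Fix $0<\delta\le1/20$ and a public integer $G$ such that

$$
G\ge\max\{100,K,1/\delta\},\qquad \|\mathbf h_{k\ell}\|^2\le G,\qquad\gamma_k\ge1/G \tag{4}
$$

for all $k,\ell$. Put $T=\lceil8\delta^{-2}\ln G\rceil$ and $p_0=G^{-2}$.

The arbitrator charges noise to all links in $T$ installments of one unit. A link pays its debt by adding a multiple of $\mathbf v_k\mathbf v_k^H$ to a private matrix $\mathbf Q_k$. The interference this would cause is charged to the other links. All of this is bookkeeping, and no beam is transmitted until the process ends.

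Debts are recorded in tokens. Let $Y_k$ be the total amount charged to link $k$ so far, and let $d_k$ be its outstanding number of tokens, which may be fractional. Define

$$
\tau_k=1+\frac{Y_k}{T},\qquad W_k=p_0e^{\delta(d_k-1)},\qquad\rho_k=\frac{W_k}{\tau_kp_k}. \tag{5}
$$

To *charge $x$ tokens* to link $k$ means to add $x$ to $d_k$ and $\tau_kx$ to $Y_k$, using the value of $\tau_k$ before the update. The token size $\tau_k$ grows with the load, so even a heavily interfered receiver is charged few tokens.

The quantity $W_k/\tau_k$ is a second price, which measures the harm of one more unit of debt at link $k$. We call its ratio $\rho_k$ to the posted price the *urgency* of the link. The most urgent link always acts first. At that moment no posted price understates the harm by a larger factor than its own does. A trade that is profitable at the posted prices is then also profitable in terms of harm.

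## IV. Coordination Mechanism

### A. Price Adjustment Process

A transmitter reports the interference it adds as token amounts $\xi_\ell\in[0,2]$, rounded by one of two rules.

- *Random rounding* chooses $\hat\xi_\ell\in\{\lfloor\xi_\ell\rfloor,\lceil\xi_\ell\rceil\}$ with mean $\xi_\ell$, using fresh randomness.
- *Upward rounding* sets $\hat\xi_\ell=G^{-5}\lceil G^5\xi_\ell\rceil$.

In Algorithm 1, the variables $\nu,p_k,d_k,Y_k$ are functions of the transcript. The variables $\mu_k,\mathbf Q_k$ stay at transmitter $k$.

**Algorithm 1: Price adjustment for given SINR targets.**

Initialize $\nu=0$ and, for all $k$, $p_k=p_0$, $\mu_k=1$, $d_k=Y_k=0$, $\mathbf Q_k=\mathbf 0$. While $\nu<T$, let $k$ be the first index that maximizes $\rho_k$, and perform exactly one of the following steps.

1. **Noise step,** if $\rho_k\le1$. For every $\ell$, charge $1/\tau_\ell$ tokens to link $\ell$ and set
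$$p_\ell\leftarrow(1-\delta)p_\ell+\delta p_0,\qquad\mu_\ell\leftarrow(1-\delta)\mu_\ell+\delta .$$
Increase $\nu$ by one.

2. **Refusal,** if $\rho_k>1$ and $p_k<(1+4\delta)c_k(\mathbf p,\mu_k)$. Transmitter $k$ sends the bit $0$. Set $p_k\leftarrow(1+\delta)p_k$.

3. **Trade,** otherwise. Let $\mathbf v=\mathbf v_k(\mathbf p,\mu_k)$. Take the least integer $m\ge0$ for which $\lambda=2^{-m}\tau_k$ satisfies
$$\lambda\|\mathbf v\|^2\le2,\qquad\xi_\ell:=\lambda|\mathbf h_{k\ell}^H\mathbf v|^2/\tau_\ell\le2\quad(\ell\ne k).$$
Set
$$\mathbf Q_k\leftarrow\mathbf Q_k+\lambda\mathbf v\mathbf v^H,\quad\mu_k\leftarrow(1+\delta\lambda\|\mathbf v\|^2)\mu_k,\quad d_k\leftarrow d_k-2^{-m}.$$
Transmitter $k$ sends the bit $1$, the integer $m$, the pairs $(\ell,\hat\xi_\ell)$ with $\hat\xi_\ell\ne0$, and a flag telling whether $\mu_k>G^5$. Charge $\hat\xi_\ell$ tokens to each $\ell\ne k$.

After every step, stop and **reject** if some $W_\ell$ or $\mu_\ell$ exceeds $G^5$. If the loop ends without rejection, **accept** and output

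$$
\mathbf w_k=\frac{\mathbf Q_k\mathbf h_{kk}}{\sqrt{(1+4\delta)\,T\,\mathbf h_{kk}^H\mathbf Q_k\mathbf h_{kk}}}. \tag{6}
$$

**Theorem 1.** Assume (4). With random rounding, Algorithm 1 always stops after sending $O(K\delta^{-2}\log^3G)$ bits, and every output satisfies the power constraints. Moreover:

(a) The probability that it accepts while $\phi_k<(1-9\delta)\gamma_k$ for some $k$ is at most $1/G$.

(b) If $(1+9\delta)\boldsymbol\gamma$ is achievable, the probability that it rejects is at most $1/G$.

With upward rounding, the same holds with $O(K^2\delta^{-2}\log^3G)$ bits and with both probabilities equal to zero.

*Proof:* See Appendix A. ∎

### B. Approaching the Pareto Boundary

**Theorem 2.** For all $K\ge2$, $N\ge1$, $R\ge3$ and $0<\varepsilon<1$, there is a randomized mechanism of cost

$$O\big(K\varepsilon^{-2}\log^4(KR/\varepsilon)\big)$$

whose output is $\varepsilon$-efficient with probability at least $1-1/(100K)$ on every instance of range $R$. There is also a deterministic mechanism of cost $O(K^2\varepsilon^{-2}\log^4(KR/\varepsilon))$ that always succeeds.

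*Proof:* Take $\delta=\varepsilon/20$ and $G=\lceil(100KR^4/\varepsilon)^2\rceil$. Let $t_i=(1+\delta)^i/(2KR^3)$ for $0\le i\le i_{\max}$, where $i_{\max}\le G$ is the first index with $t_i>R^2$. All targets $t_i\boldsymbol\alpha$ satisfy (4).

Run Algorithm 1 at $t_0\boldsymbol\alpha$, and use MRT if it rejects. Otherwise bisect the index range, treating $i_{\max}$ as rejected. This takes at most $2+\log_2G$ runs, which gives the stated costs. The probability that an error event of Theorem 1 occurs in some run is at most $2(2+\log_2G)/G\le G^{-1/2}\le1/(100K)$.

Suppose none occurs. By (2), the first run accepts. The search ends with an accepted index $i$ and a rejected index $i+1$, so $t^*<(1+9\delta)(1+\delta)t_i$. The output of run $i$ has $\phi_k\ge\hat t\alpha_k$, where

$$
\hat t:=(1-9\delta)t_i\ge(1-19\delta)t^*\ge(1-\varepsilon)t^* .\qquad∎
$$

The two properties sought in [1] now follow for any number of links, with efficiency in an approximate and weak sense.

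**Corollary 1.** With the costs and success probabilities of Theorem 2, the links can reach an SINR tuple $\boldsymbol\phi$ such that $\phi_k\ge\phi_k^{\rm NE}$ for all $k$ and no achievable vector exceeds $\boldsymbol\phi/(1-\varepsilon)$ in every component.

*Proof:* Take $\alpha_k=\phi_k^{\rm NE}$, which gives an instance of range $KR^2$. The number $\hat t$ above is public. Use the computed vectors if $\hat t\ge1$, and MRT otherwise. Then $\phi_k\ge\max\{1,\hat t\}\alpha_k$, which implies both claims. ∎

## V. Limits on Coordination

The first result shows that the randomized cost in Theorem 2 is optimal in both $K$ and $\varepsilon$, up to logarithmic factors, for $K^{-1/2}\le\varepsilon\le1/2000$.

**Theorem 3.** Let $K\ge320$, $N\ge1$, $R\ge3$ and $0<\varepsilon\le1/2000$. Every valid mechanism has cost $\Omega(K\min\{K,\varepsilon^{-2}\})$. Every valid deterministic mechanism has cost $\Omega(K^2)$.

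*Proof:* See Appendix B. ∎

In a one-shot mechanism, a transmitter must report before it learns which receivers are vulnerable. It then cannot do essentially better than describe all its channels in a basis of their span.

**Theorem 4.** For all parameters as in Theorem 2, there is a valid deterministic one-shot mechanism of cost $O(K^2\min\{N,K\}\log(KR/\varepsilon))$. If $K\ge320$, $N\ge2$, $R\ge K^3$ and $\varepsilon\le1/2000$, every valid one-shot mechanism, randomized or not, has cost $\Omega(K^2\min\{N,K\})$.

*Proof:* See Appendix C. ∎

## VI. Discussion

Take $N=K$, $R=K^3$ and a fixed $\varepsilon\le1/2000$. Up to logarithmic factors, the average number of bits per link is $K^2$ for one-shot coordination, $K$ for deterministic interaction, and $1$ for randomized price adjustment. The difference between the two information tables of [1] thus becomes an exponential gap per link in large networks.

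The transmitters are assumed to follow the mechanism. Its outcome is selected by the weights, and we do not claim that it is a Walrasian equilibrium or that it is stable against coalitions of intermediate size. The process is sequential, and the number of its steps is bounded only by a nearly linear function of $K$. A broadcast bit is counted once, so delivering it separately to each transmitter would multiply the cost by up to $K$. Finally, the constants are not optimized, and the randomized bounds do not match when $\varepsilon$ is much smaller than $K^{-1/2}$.

## VII. Conclusions

At fixed accuracy and polynomial dynamic range, $K$ links with local channel knowledge can approach a weighted max-min point with a nearly linear number of broadcast bits. One public price per receiver and randomly rounded interference reports suffice, whatever the number of antennas. Under the conditions of Theorems 3 and 4, this cost is nearly optimal, and it requires both randomization and interaction. It remains open whether the same cost can be reached in polylogarithmically many rounds of simultaneous messages.

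## Appendix A: Proof of Theorem 1

Write $L=\ln G$. By (4), $T\le G^3$. Define the amount covered by link $k$ and its true load as

$$
Z_k=\frac{\mathbf h_{kk}^H\mathbf Q_k\mathbf h_{kk}}{\gamma_k},\qquad X_k=\nu+\sum_{\ell\ne k}\mathbf h_{\ell k}^H\mathbf Q_\ell\mathbf h_{\ell k}.
$$

A trade by link $k$ adds $\lambda$ to $Z_k$. For $\ell\ne k$, it adds $\tau_\ell\xi_\ell$ to $X_\ell$ and $\tau_\ell\hat\xi_\ell$ to $Y_\ell$. A noise step adds one to every $X_\ell$ and $Y_\ell$. Under both rounding rules, $0\le\hat\xi_\ell\le2$, and $\xi_\ell>1$ implies $\hat\xi_\ell\ge1$. Every vector that covers one unit satisfies

$$
\|\mathbf v\|^2\ge\gamma_k/\|\mathbf h_{kk}\|^2\ge p_0. \tag{7}
$$

We use Ville's inequality: a nonnegative supermartingale with initial value $M_0$ ever reaches $x>0$ with probability at most $M_0/x$.

### 1) Invariants

We claim that the following hold initially and after every step, for all outcomes of the rounding:

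$$
\mu_k\ge1,\qquad p_0\le p_k\le(1+6\delta)\,c_k(\mathbf p,\mu_k), \tag{8}
$$

$$
0\le d_k\le\delta T,\qquad Y_k-Z_k\le\tau_kd_k\le\delta(T+Y_k), \tag{9}
$$

$$
\operatorname{tr}\mathbf Q_k\le(1+4\delta)T,\qquad\tau_k\le G^3. \tag{10}
$$

The lower bounds in (8) are clear from the updates. The upper bound holds initially by (7). Trades and refusals decrease no unit cost, and a refusal preserves the bound for the refusing link because $(1+\delta)(1+4\delta)\le1+6\delta$. A noise step replaces $(\mathbf p,\mu_k)$ by a convex combination with its initial value. By concavity and (7), the new unit cost is at least $(1-\delta)c_k+\delta p_0$. This preserves (8).

A link that trades has $W_k>\tau_kp_k\ge p_0$, hence $d_k>1$. It removes at most one token, so $d_k\ge0$ always. Before any step, $W_k\le G^5$, that is, $d_k\le1+7L/\delta$. A step adds at most two tokens, so $d_k\le3+7L/\delta\le8L/\delta\le\delta T$. Each charge or payment changes $Y_k-Z_k$ by the old $\tau_k$ times the change in $d_k$. The subsequent growth of $\tau_k$ can only increase $\tau_kd_k$. This proves (9).

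The rejection rule gives $\mu_k\le(1+2\delta)G^5\le G^6$. We have $\ln(1+x)\ge(1-\delta)x$ for $0\le x\le2\delta$, and $\ln(1-\delta)\ge-\delta(1+\delta)$. Therefore

$$
6L\ge\ln\mu_k\ge\delta(1-\delta)\operatorname{tr}\mathbf Q_k-\delta(1+\delta)T .
$$

Since $6L\le\delta^2T$, we get $\operatorname{tr}\mathbf Q_k\le(1+2\delta)T/(1-\delta)\le(1+4\delta)T$. By (7), $Z_k\le G^2\operatorname{tr}\mathbf Q_k$. Then (9) gives $(1-\delta)Y_k\le(1+4\delta)G^2T+\delta T$, so $\tau_k\le G^3$. This proves (10).

### 2) Number of bits

There are at most $T$ noise steps, and they require no messages.

Before a refusal, $p_k<W_k\le G^5$, so $p_k\le G^6$ at all times. A noise step multiplies $p_k$ by at least $1-\delta$. If link $k$ refuses $r$ times, then $(1+\delta)^r(1-\delta)^T\le G^8$, so $r=O(T)$.

Charging $x\le2$ tokens multiplies $\tau_k$ by $1+x/T\ge e^{x/(2T)}$. By (10), each link is charged at most $6TL$ tokens in total.

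A trade with $m=0$ removes a full token, so there are at most $6KTL$ of these. If $m>0$, minimality of $m$ gives $\xi_\ell>1$ for some $\ell$, or $\lambda\|\mathbf v\|^2>1$. The first case charges at least one token and occurs at most $6KTL$ times. The second occurs at most $2KT$ times, by (10). The number of trades is thus at most

$$
14KTL\le G^5. \tag{11}
$$

In a trade, $\|\mathbf v\|^2\le c_k\le p_k\le G^5$ and $|\mathbf h_{k\ell}^H\mathbf v|^2\le G^6$. Since $\tau_k\le G^3$ and $\tau_\ell\ge1$, we have $m=O(L)$. A trade therefore costs $O(L)$ bits, plus $O(L)$ bits for each reported pair. With random rounding, each pair charges at least one token, so there are at most $6KTL$ pairs overall. The total is $O(KTL^2)=O(K\delta^{-2}L^3)$ bits. With upward rounding, each trade reports fewer than $K$ pairs, which gives $O(K^2\delta^{-2}L^3)$ bits.

### 3) Proof of (a)

At acceptance, $X_k\ge T$ and $Y_k\ge T$. By (9),

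$$
Z_k\ge(1-2\delta)Y_k>0, \tag{12}
$$

so (6) is well defined. The Cauchy–Schwarz inequality for the form $\mathbf Q_k$ gives $\mathbf w_k\mathbf w_k^H\preceq\mathbf Q_k/((1+4\delta)T)$, and the two quadratic forms agree at $\mathbf h_{kk}$. Hence $\|\mathbf w_k\|\le1$ by (10), and

$$
\phi_k\ge\frac{\gamma_kZ_k}{X_k+4\delta T}\ge\frac{\gamma_kZ_k}{(1+4\delta)X_k}. \tag{13}
$$

It remains to compare $X_k$ with $Y_k$. Upward rounding gives $X_k\le Y_k$. For random rounding, fix $k$ and an integer $0\le i\le\lceil3\log_2G\rceil$. Consider

$$
M_{k,i}=\exp\big(\delta2^{-i}[(1-\delta)X_k-Y_k]\big),
$$

frozen after the first step that makes $\tau_k>2^i$. Noise steps do not increase it. In a trade by another link before freezing, put $\theta=\delta2^{-i}\tau_k\le\delta$. Conditionally on the past, $\mathbb E\hat\xi_k=\xi_k$ and $\mathbb E\hat\xi_k^2\le2\xi_k$, so

$$
\mathbb E\,e^{-\theta\hat\xi_k}\le1-\theta\xi_k+\theta^2\xi_k\le e^{-\theta(1-\delta)\xi_k}.
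$$

All other steps leave $M_{k,i}$ unchanged. It is therefore a nonnegative supermartingale starting at one. There are at most $G^2$ pairs $(k,i)$, so with probability at least $1-1/G$ all of these processes stay below $G^3$.

On this event, take the least $i$ for which the final $\tau_k$ is at most $2^i$. Then $M_{k,i}$ was never frozen, and at acceptance $2^i\le2\tau_k\le4Y_k/T$. Thus

$$
(1-\delta)X_k\le Y_k+\frac{12L}{\delta T}Y_k\le(1+2\delta)Y_k .
$$

Together with (12) and (13), this yields

$$
\phi_k\ge\frac{(1-2\delta)(1-\delta)}{(1+4\delta)(1+2\delta)}\,\gamma_k\ge(1-9\delta)\gamma_k .
$$

### 4) Proof of (b)

Assume that $(1+9\delta)\boldsymbol\gamma$ is achievable, and define

$$
\Psi=\sum_k(W_k+\mu_k)+\delta K(T-\nu).
$$

Initially $\Psi\le2K+\delta KT\le G^4$, whereas rejection requires $\Psi>G^5$. For $0\le x\le2$, we use the bounds

$$
e^{\delta x}-1\le(1+2\delta)\delta x,\qquad1-e^{-\delta x}\ge(1-\delta)\delta x .
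$$

A refusal does not change $\Psi$.

In a noise step, $W_\ell/\tau_\ell\le p_\ell$ for all $\ell$, so

$$
\Delta\Psi\le\delta\Big((1+2\delta)\sum_\ell p_\ell-\sum_\ell\mu_\ell\Big).
$$

Put $\mathbf p'=(1+2\delta)\mathbf p$. By (8) and monotonicity,

$$
p'_\ell\le(1+2\delta)(1+6\delta)c_\ell(\mathbf p,\mu_\ell)\le(1+9\delta)c_\ell(\mathbf p',\mu_\ell).
$$

Lemma 2 applied to $\mathbf p'$ shows that $\Delta\Psi\le0$.

In a trade by link $k$, we have $\rho_k>1$ and $W_k/\tau_k=\rho_kp_k$. Since $k$ is most urgent, $W_\ell/\tau_\ell\le\rho_kp_\ell$ for all $\ell$. With random rounding, conditionally on the past,

$$
\begin{aligned}
\mathbb E\,\Delta\Psi&\le\delta\lambda\Big[-(1-\delta)\frac{W_k}{\tau_k}+(1+2\delta)\sum_{\ell\ne k}\frac{W_\ell}{\tau_\ell}|\mathbf h_{k\ell}^H\mathbf v|^2+\mu_k\|\mathbf v\|^2\Big]\\
&\le\delta\lambda\rho_k\big[-(1-\delta)p_k+(1+2\delta)c_k\big]\le0 .
\end{aligned} \tag{14}
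$$

The last inequality uses $p_k\ge(1+4\delta)c_k$. Hence $\Psi$ is a nonnegative supermartingale, and rejection has probability at most $G^4/G^5$.

With upward rounding, $\hat\xi_\ell\le\xi_\ell+G^{-5}$. The calculation in (14) then gives $\Delta\Psi\le2\delta G^{-5}\Psi$ in each trade. By (11), $\Psi\le e^{2\delta}G^4<G^5$ throughout, so the algorithm never rejects. ∎

## Appendix B: Proof of Theorem 3

### 1) The instances

Let $J=\lfloor K/5\rfloor$ and $1\le M\le J$. For a binary matrix $(s_{ij})$ of size $M\times J$, put $F_j=\frac1M\sum_is_{ij}$. All weights equal one. All channels are multiples of $\mathbf e_1$, so we specify only their squared norms and call $|\mathbf e_1^H\mathbf w_k|^2$ the power of link $k$.

There are links $A_i,A_i'$ for $i\le M$ and $B_j,B_j',C_j$ for $j\le J$. Their direct gains are $1,2,2,2,11/4$, respectively. The cross gains are:

- $s_{ij}/M$ from $A_i$ to $B_j$, and from $A_i'$ to $B_j'$;
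- $(1-s_{ij})/M$ from $A_i$ to $B_j'$, and from $A_i'$ to $B_j$;
- $1$ from each of $B_j$ and $B_j'$ to $C_j$.

All other cross gains vanish, and any remaining links have direct gain one. The instance has range $3$. The powers

$$
1,\quad\tfrac12,\quad\tfrac{3+F_j}4,\quad\tfrac{4-F_j}4,\quad1
$$

for $A_i,A_i',B_j,B_j',C_j$ give each of these links SINR one. Link $A_i$ cannot exceed one, so $t^*=1$.

Consider an $\varepsilon$-efficient outcome, and let $u_j,u_j'$ be the powers of $B_j,B_j'$. The powers of $A_i$ and $A_i'$ are at least $1-\varepsilon$ and $(1-\varepsilon)/2$. The SINR requirements of $B_j$, $B_j'$ and $C_j$ then give

$$
u_j\ge\frac{3+F_j}4-2\varepsilon,\qquad u_j'\ge\frac{4-F_j}4-2\varepsilon,\qquad u_j+u_j'\le\frac74+3\varepsilon .
$$

Consequently,

$$
4u_j-3-20\varepsilon\le F_j\le4u_j-3+8\varepsilon. \tag{15}
$$

In Nash equilibrium, the interference is $1$ at $B_j$ and $B_j'$, $2$ at $C_j$, and zero elsewhere. Thus the information of $A_i$ and $A_i'$ depends only on row $i$, and that of every other transmitter is constant.

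A deterministic mechanism of cost $b$ has at most $2^b$ transcripts. Each bit depends only on the earlier bits and on at most one row. The matrices that produce a given transcript therefore form a product set $\mathcal S_1\times\dots\times\mathcal S_M$ over the rows. Every $u_j$ is constant on this set.

### 2) Deterministic mechanisms

Take $M=J$. Some product set contains at least $2^{MJ-b}$ matrices, so at least $MJ-b$ entries are nonconstant on it. Entries in different rows can be varied independently. By (15), each column has at most $28\varepsilon M$ nonconstant entries. Hence $b\ge(1-28\varepsilon)MJ=\Omega(K^2)$.

### 3) Randomized mechanisms

Take $M=\min\{J,\lfloor(224\varepsilon)^{-2}\rfloor\}$, so that $M\ge64$. Draw the matrix uniformly. By averaging, we can fix the randomness of the mechanism so that it still succeeds with probability at least $2/3$. Suppose that $b+3\le MJ/4$.

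The product sets with fewer than $2^{MJ-b-3}$ elements have total probability at most $1/8$. Condition on any other product set. The rows remain independent. Let $q_{ij}$ be the conditional probability that $s_{ij}=1$, and let $h_2$ be the binary entropy function. Subadditivity of entropy gives $\sum_{i,j}(1-h_2(q_{ij}))\le b+3$. Some column $j$ therefore has $\sum_i(1-h_2(q_{ij}))\le M/4$.

Pinsker's inequality implies $q(1-q)\ge\frac14-\frac12(1-h_2(q))$. So $MF_j$ is a sum of independent bits with variance $V\ge M/8$. For $|\omega|\le\pi$,

$$
|1-q+qe^{\mathrm i\omega}|\le e^{-2q(1-q)\sin^2(\omega/2)}\le e^{-2q(1-q)\omega^2/\pi^2}.
$$

By Fourier inversion, each value of $MF_j$ has probability at most

$$
\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2V\omega^2/\pi^2}\,d\omega=\sqrt{\frac{\pi}{8V}}\le\frac2{\sqrt M}.
$$

Condition (15) allows at most $28\varepsilon M+1$ values. The conditional success probability is thus at most $56\varepsilon\sqrt M+2/\sqrt M\le1/2$. The overall success probability is at most $5/8<2/3$, a contradiction. Hence $b>MJ/4-3=\Omega(K\min\{K,\varepsilon^{-2}\})$. ∎

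## Appendix C: Proof of Theorem 4

### 1) Upper bound

Transmitter $k$ chooses an orthonormal basis of a subspace of dimension $\min\{N,K\}$ that contains its channels. Restricting $\mathbf w_k$ to this subspace loses nothing. It sends the coordinate vector of each channel with Euclidean error at most $\eta$, and $\alpha_k$ with relative error at most $\eta$. All transmitters compute the same optimal solution of the quantized instance, and each applies its part in its own basis.

For any feasible beamforming vectors, quantization changes $|\mathbf h_{kk}^H\mathbf w_k|\le\sqrt R$ by at most $\eta$. It changes $\sqrt{1+I_k}\ge1$ by at most $\sqrt K\eta$. Hence, for $\eta\le1/2$, it changes $\min_k\sqrt{\phi_k/\alpha_k}$ by $O(R\sqrt K\eta)$, uniformly in the beamforming vectors. By (2), taking $\eta$ to be a sufficiently small constant times $\varepsilon/(KR^3)$ ensures (1). Each coordinate needs $O(\log(KR/\varepsilon))$ bits.

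### 2) The instances for the lower bound

Let $J=\lfloor K/6\rfloor$ and $n=\min\{N-1,J\}$, and number the basis vectors from $\mathbf e_0$. An instance is specified by signs $s_{ijr}\in\{\pm1\}$, for $1\le i,j\le J$ and $1\le r\le n$, together with a *query* $(j^*,r^*)$. All weights equal one.

The links are $A_i,B_i,C_i^+,C_i^-$ for $i\le J$, $U_j$ for $j\le J$, and $V_r$ for $r\le n$. Any remaining links are isolated and have direct gain one. Links $A_i$ and $B_i$ have direct channel $\sqrt2\,\mathbf e_0$, and $C_i^\pm$ has direct gain $5$. The only nonzero cross channels are

$$
\begin{aligned}
A_i\to U_j&:\ 2\sqrt2\,n\Big(\mathbf e_0+\sum_{r=1}^ns_{ijr}\mathbf e_r\Big),& A_i\to V_r&:\ 2\sqrt2\,n\,\mathbf e_r,\\
A_i\to C_i^\pm&:\ \sqrt2\Big(\mathbf e_0\pm\sum_{r=1}^n\mathbf e_r\Big),& B_i\to C_i^\pm&:\ \sqrt2(\mathbf e_0\pm\mathbf e_1).
\end{aligned}
$$

Call $U_{j^*}$ and all $V_r$ with $r\ne r^*$ *vulnerable*, and give them direct gain one. Give the other $U_j$ and $V_{r^*}$ direct gain $1+16n^2J$. The instance has range $K^3$. The interference powers in Nash equilibrium depend on neither the signs nor the query.

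Write $s=s_{ij^*r^*}$. Let $A_i$ use $(\mathbf e_0-s\mathbf e_{r^*})/\sqrt2$, let $B_i$ use $(\mathbf e_0+s\mathbf e_1)/\sqrt2$, and let all other links use MRT. Vulnerable receivers get no interference. The other $U$ and $V$ receivers get at most $16n^2J$, and each $C_i^\pm$ gets exactly $4$. Every SINR is at least one, and $U_{j^*}$ cannot exceed one. So $t^*=1$.

### 3) An efficient outcome reveals the queried signs

In an $\varepsilon$-efficient outcome, let $\mathbf x/\sqrt2$ and $\mathbf y/\sqrt2$ be the vectors of $A_i$ and $B_i$. Their own SINR requirements give $|x_0|,|y_0|\ge0.99$. A vulnerable receiver gets interference at most $0.01$, so

$$
|x_r|\le\frac{0.05}n\quad(1\le r\le n,\ r\ne r^*),\qquad\Big|x_0+\sum_{r=1}^ns_{ij^*r}x_r\Big|\le\frac{0.05}n .
$$

It follows that $|x_0+s\sum_{r=1}^nx_r|\le0.1$, and hence $|x_0-s\sum_{r=1}^nx_r|\ge1.88$. Thus $A_i$ causes interference above $3.5$ at the receiver $C_i^{-s}$.

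That receiver tolerates at most $5/(1-\varepsilon)-1<4.1$, so $|y_0-sy_1|^2<0.6$. On the other hand,

$$
|y_0-sy_1|^2+|y_0+sy_1|^2\ge2|y_0|^2>1.9 .
$$

Therefore $|y_0+sy_1|>|y_0-sy_1|$, and the beamforming vector of $B_i$ determines $s_{ij^*r^*}$.

### 4) Counting

Draw the sign array $S$ and the query uniformly and independently. Fix the randomness of a valid one-shot mechanism of cost $b$ so that it succeeds with probability at least $2/3$.

The tuple $\Pi$ of messages from $A_1,\dots,A_J$ is a function of $S$ alone and takes at most $2^b$ values. All other messages are functions of the query, and the information of each $B_i$ is constant. By step 3, the block $(s_{ij^*r^*})_{i\le J}$ can be decoded from $\Pi$ and the query, with error probability at most $1/3$ on average over the $Jn$ queries.

Fano's inequality, summed over the blocks, gives $H(S\mid\Pi)\le Jn(1+J/3)$. Hence

$$
b\ge H(S)-H(S\mid\Pi)\ge Jn\Big(\frac{2J}3-1\Big)=\Omega(K^2\min\{N,K\}).\qquad∎
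$$
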